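# Low-Degree Convex Constraints and Small-Coefficient Cuts Cannot Describe the Un-capacitated Facility Location Polytope in Any Small Extended Space

Claude

*Autonomous unpublished manuscript*

In this paper, we ask whether additional variables can give the polytope of the Single-Source Un-capacitated Facility Location Problem (SSUFLP) a simple complete description. Let there be $m\ge 4000$ facilities and $\binom m2+1$ customers. Take any cost-independent formulation with at most $r$ variables, whose feasible set is convex and is defined by polynomial inequalities with degrees summing to less than $r/2$. Add any number of valid linear inequalities, each with positive slacks that differ by a factor of at most $\Gamma$ over the solutions. Cuts with small integer coefficients on 0-1 variables are of this kind. We prove that if $r^{12}\Gamma\le 2^{m/4}$, then some metric instance has a relative gap of order at least $1/(m^8r^{12}\Gamma)$. The proof also covers semidefinite, hyperbolic, exponential-cone and power-cone constraints, so exact formulations of all these kinds have size $2^{\Omega(m)}$. It follows as well that every 0-1 extension of dimension $2^{o(m)}$ has exponentially many facets that need exponentially large coefficients. In particular, the complete description claimed for the cardinality induced formulation fails for large $m$. The size bounds carry over to the cut polytope and, with the square root of the number of cities in the exponent, to the traveling salesman polytope. No complexity assumption is used.

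**Keywords:** Integer Programming, Facility Location, Extended Formulations, Facets, Hyperbolic Programming.

## 1. Introduction

An instance of SSUFLP has a set $M$ of $m$ facilities and a set $N$ of $n$ customers. Opening facility $i$ costs $f_i\ge0$, and serving customer $j$ from it costs $c_{ij}\ge 0$. The usual integer program is

**(P$_{xy}$)**
$$\text{Minimize}\quad F(x,y)=\sum_{i\in M}\sum_{j\in N}c_{ij}x_{ij}+\sum_{i\in M}f_iy_i$$

subject to

$$\sum_{i\in M}x_{ij}=1\qquad \forall j\in N,\tag{1}$$

$$x_{ij}\le y_i\qquad \forall i\in M,\ j\in N,\tag{2}$$

$$x_{ij},\,y_i\in\{0,1\}\qquad \forall i\in M,\ j\in N.\tag{3}$$

We write $H(x,y)$ for the convex hull of its solutions and OPT for its optimal value. An instance is *metric* if $c$ is the restriction of a metric on $M\cup N$.

The facets of $H(x,y)$ are complicated, and one may hope that they become simple once suitable variables are added. The standard lower bounds do not exclude this. They count linear inequalities or the order of a semidefinite constraint. A simple description may instead have exponentially many inequalities with small coefficients, as the matching polytope does, or it may use other nonlinear constraints. This paper gives a lower bound that covers both possibilities at once.

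### 1.1 Literature Review

Families of facets of $H(x,y)$ were found by Cornuéjols and Thizy [10], Cho et al. [9] and Galli et al. [14], among others. For a capacitated problem, Gouveia and Saldanha-da-Gama [16] indexed the opening variables by the number of customers served. Di Francesco et al. [11] indexed the assignment variables in this way too. Murthy [25] studied the resulting formulation (P$_{zy}$) of SSUFLP and its integer hull $H(z,y)$. That paper claims that all non-trivial facets of $H(z,y)$ have 0-1 assignment coefficients, and that its cardinality matching inequalities complete the description.

Karp and Papadimitriou [21] showed that, unless NP = coNP, an NP-hard problem has no complete description whose inequalities can be recognized in NP. Small coefficients do not make an inequality recognizable, so this does not settle our question. Some 0-1 polytopes are known to need very large coefficients, by the work of Alon and Vũ [1]. See Nägele et al. [26] for a recent natural example with complicated facets. These results concern a given set of variables.

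Bounds that hold for every set of variables are known for linear and semidefinite programs. Fiorini et al. [13] proved exponential linear bounds for the cut polytope and stretched-exponential ones for the traveling salesman and stable set polytopes. Rothvoß [31] proved an exponential bound for the matching polytope, even though Edmonds [12] described it with 0-1 coefficients. Lee et al. [23] gave the first superpolynomial semidefinite bounds for explicit polytopes. Exponential or nearly exponential semidefinite bounds, some with constant gaps, were obtained in 2026 by OpenAI [27], Kothari and Lin [22], and Pelleriti and Pokutta [28]. Cevallos et al. [8] bounded the number of integer variables in linear formulations.

Much less is known for other convex constraints. Lifts over general cones were set up by Gouveia et al. [15], and Saunderson [32] excluded certain lifts over cones with short chains of faces. Hyperbolic programming [30] contains semidefinite programming, and some hyperbolicity cones have only exponentially large representations as spectrahedra [29]. A $d$-dimensional polytope can always be described by $d$ polynomial inequalities [2, 18], but without additional variables their degrees must sum to at least the number of facets. We know of no earlier superpolynomial bound for hyperbolic or polynomial descriptions of an explicit polytope when additional variables are allowed.

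### 1.2 Contributions of this Paper

In Section 2.0 we measure a convex set by its *crossing number*, the largest number of intervals in which a conic arc can meet it. This number is small for polyhedra with few facets, for sets defined by a few polynomials of low degree, for the usual cones of conic programming, and for sets whose membership test is a small, shallow arithmetic circuit. We also define *narrow* inequalities, a coordinate-free version of inequalities with small coefficients.

The main result is Theorem 3.2. It applies to every cost-independent convex formulation whose dimension and crossing number are at most $r$, together with all its $\Gamma$-narrow inequalities. For $m\ge4000$, $n=\binom m2+1$ and $r^{12}\Gamma\le2^{m/4}$, it gives a metric instance with a gap. Up to $\log_2 r$ binary variables may be kept integral. Section 3.3 draws the consequences.

The gap we obtain is inversely polynomial in $m$, $r$ and $\Gamma$, not constant. Section 3.4 shows that this is unavoidable for such a wide class. For linear or semidefinite programs alone, we do not improve on [22, 28].

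The proof groups solutions by a *weighted cardinality* with random weights. Whatever the additional variables are, the group averages lie very close to a conic arc. A set with small crossing number cannot cut the arc between every two consecutive groups. It therefore contains a point whose weighted cardinality behaves like a half-integer.

Several ingredients have precedents. The inequalities we violate are those of Boros and Hammer [7], and half-integer pseudo-solutions appear in [17, 23]. Our smoothing lemma is a second-moment argument in the spirit of Impagliazzo and Naor [20]. Smoothness at generic points is the obstruction used by Scheiderer [33]. Counting intersections with curves of low degree is used by Mulmuley [24], and parabolic shadows of polytopes are studied in [19].

## 2.0 Convex Formulations of SSUFLP and their Size

A solution of (1)–(3) is *proper* if each open facility serves at least one customer.

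**Definition 2.1** A *convex formulation* consists of

- a convex set $Q\subseteq\mathbb R^p$,
- an affine map $\pi$ from $\mathbb R^p$ to the $(x,y)$-space, and
- for each proper solution $\sigma$, a *representative* $w(\sigma)\in Q$ with $\pi(w(\sigma))=\sigma$.

These may depend on $m$ and $n$ in any way, but not on the costs. The formulation is *exact* if $\inf_{w\in Q}F(\pi(w))=\mathrm{OPT}$ for every metric instance.

### 2.1 The Crossing Number

**Definition 2.2** A *conic arc* is a map $t\mapsto v(t)/q(t)$ on a compact interval. Here $q$ and the coordinates of $v$ are polynomials of degree at most two, and $q>0$ on the interval. The *crossing number* $\mathrm{cr}(Q)$ is the supremum, over all conic arcs, of the number of connected components of $\{t: v(t)/q(t)\in Q\}$. A formulation has *size at most* $r$, for an integer $r\ge2$, if $p\le r$ and $\mathrm{cr}(Q)\le r$.

Affine images of conic arcs are conic arcs, so taking an affine preimage does not increase the crossing number. Also, $\mathrm{cr}(Q_1\cap Q_2)\le \mathrm{cr}(Q_1)+\mathrm{cr}(Q_2)$. It is therefore enough to bound one constraint at a time.

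A homogeneous polynomial $P$ of degree $d$ is *hyperbolic* in direction $e$ if $P(e)\neq0$ and $\lambda\mapsto P(\lambda e-w)$ has only real roots for every $w$. Its *hyperbolicity cone* is the set of $w$ for which all these roots are non-negative. The determinant gives the cone of positive semidefinite matrices of order $d$.

**Lemma 2.1**

a) If $Q$ is a Boolean combination of sign conditions on polynomials whose degrees sum to $d$, then $\mathrm{cr}(Q)\le 2d+1$.

b) A hyperbolicity cone of degree $d$ has crossing number at most $d^2+d+1$.

c) The exponential cone, which is the closure of $\{v_2>0,\ v_2e^{v_1/v_2}\le v_3\}$, has crossing number at most 49. So does each power cone $\{v_1,v_2\ge0,\ v_1^{\alpha}v_2^{1-\alpha}\ge|v_3|\}$ with $0<\alpha<1$.

d) Consider a circuit of depth $T$ with $S$ gates, built from real constants, binary gates $+,-,\times$ and sign gates. If $Q$ is the set on which one of its sign gates is non-negative, then $\mathrm{cr}(Q)\le (2^{T+2}S)^T$.

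**Proof:** If $B$ points cut the parameter interval into pieces on each of which membership in $Q$ is constant, then there are at most $B+1$ components.

a) Along an arc, a polynomial of degree $j$ has the sign of a polynomial in $t$ of degree at most $2j$. The latter vanishes identically or has at most $2j$ zeros. Hence $B\le2d$.

b) Real numbers are all non-negative exactly when their elementary symmetric functions are. For the roots above, these functions are polynomials in $w$ of degrees at most $1,\dots,d$. Apply a).

c) Both sets are cones, so we may drop $q$ and take $v_1,v_2,v_3$ to be quadratics in $t$. The zeros of those that do not vanish identically give at most 6 points and 7 pieces. On each piece, membership is constant or is decided by the sign of
$$v_1/v_2+\log v_2-\log v_3\qquad\text{or}\qquad \alpha\log v_1+(1-\alpha)\log v_2-\log|v_3|,$$
respectively. The derivative is a rational function whose numerator has degree at most 5. By Rolle's theorem, the function is constant or has at most 6 zeros on the piece. Hence $B\le48$.

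d) We refine the interval into cells, each a point or an interval, one level of the circuit at a time. Suppose the sign gates of depth at most $j<T$ are constant on a cell. There, every gate of depth at most $j$ is a polynomial of degree at most $2^j$ in $w$. The sign gates of depth $j+1$ thus add at most $2^{T}S$ breakpoints, and split the cell into at most $2^{T+2}S$ cells. □

The crossing number can drop sharply when variables are added. A regular $2^k$-gon meets a suitable conic arc in $2^{\Omega(k)}$ intervals, yet it is the projection of a polyhedron with $O(k)$ facets [6]. We must show that nothing similar happens for SSUFLP.

### 2.2 Narrow Inequalities

**Definition 2.3** Let $\Gamma\ge1$ and let $s$ be an affine function on $\mathbb R^p$. The inequality $s(w)\ge0$ is *$\Gamma$-narrow* if some positive multiple of $s$ takes values in $\{0\}\cup[1,\Gamma]$ at all representatives.

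Equations satisfied by all representatives are 1-narrow. Suppose a valid inequality involves only variables that are 0-1 at the representatives, and has integer coefficients of absolute value at most $\Delta$. After its right-hand side is tightened, it is $p\Delta$-narrow.

**Example 1.** The formulation (P$_{zy}$) of [25] has a variable $y_{ik}$ for "facility $i$ serves exactly $k$ customers" and a variable $z_{ijk}$ for "customer $j$ is one of them". Summing over $k$ gives $\pi$. Its LP relaxation is a convex formulation of size $O(mn^2)$.

The facets claimed in [25] have the form $\alpha z\le\beta y+\beta_0$, with $\alpha$ a 0-1 vector and $\beta,\beta_0$ non-negative integers. Every solution has $\alpha z\le n$, so lowering $\beta_0$ and the entries of $\beta$ to at most $n$ preserves validity. Each such inequality is therefore implied by $y\ge0$ and an $(m+1)n$-narrow inequality. □

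### 2.3 A Family of Metric Instances

Let $k=m-1\ge2$ and $M=\{0,1,\dots,k\}$. The customers are the subsets of $\{1,\dots,k\}$ with at most two elements, so $n=\binom m2+1$.

For $u\in\{0,1\}^k$, let $\sigma(u)$ be the following solution. It opens facility 0 and each $i\ge 1$ with $u_i=0$. It sends customer $j$ to the smallest open facility in the set $j$, or to facility 0 if there is none. The customers $\emptyset$ and $\{i\}$ make $\sigma(u)$ proper.

For $a\in\{1,\dots,W\}^k$ and an integer $b$, put
$$g_{a,b}(u)=(a\cdot u-b)(a\cdot u-b-1).\tag{4}$$
This is non-negative on $\{0,1\}^k$, because $a\cdot u$ is an integer. We call $a\cdot u$ the *weighted cardinality* of $u$.

**Lemma 2.2** Suppose $b=a\cdot u^0$ for some $u^0\in\{0,1\}^k$. Then there is a metric instance with non-negative integer costs such that $0<\mathrm{OPT}\le5k^2W^2$ and
$$F(\sigma(u))=\mathrm{OPT}+g_{a,b}(u)\qquad\text{for all }u\in\{0,1\}^k.$$

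**Proof:** Let $L=2W^2$. Define penalties $h_\emptyset=0$, $h_{\{i\}}=a_i^2$ and $h_{\{i,i'\}}=2a_ia_{i'}$. Set $c_{ij}=L$ if $i\in j$, and $c_{ij}=L+h_j$ otherwise. All $c_{ij}$ lie in $[L,2L]$, so we obtain a metric by setting all other distances to $L$. Set $f_0=0$ and $f_i=(2b+1)a_i$ for $i\ge1$. Then
$$F(\sigma(u))=nL+(a\cdot u)^2+(2b+1)\sum_i a_i(1-u_i)=\kappa+g_{a,b}(u),$$
where $\kappa=nL+(2b+1)\sum_ia_i-b(b+1)$.

Any solution whose closed facilities among $1,\dots,k$ are given by $u$ costs at least $F(\sigma(u))$. Since $g_{a,b}\ge0$ and $g_{a,b}(u^0)=0$, we get $\mathrm{OPT}=\kappa$. Finally, $0\le b\le kW$ gives $\kappa\le 2k^2W^2+3k^2W^2$. □

**Example 2.** Let $k=3$, $a=(1,1,1)$ and $b=1$. Average the solutions $\sigma(u)$ with $a\cdot u=1$, $2$ and $3$ separately. Combine the three averages with coefficients $3/8$, $6/8$ and $-1/8$, which are the coefficients of quadratic interpolation at $3/2$. The resulting point has $y_0=1$ and $y_1=y_2=y_3=1/2$, and satisfies (1), (2) and non-negativity. Its cost is $\mathrm{OPT}-1/4$. The next section shows that this construction, slightly corrected, works in every small convex formulation. □

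## 3.0 Points of Half-Integer Weighted Cardinality

Throughout Sections 3.1 and 3.2, we fix integers $k,r\ge2$ and a number $\Gamma\ge1$ such that
$$W=\big\lceil 2^{18}k^3r^6\sqrt\Gamma\,\big\rceil\qquad\text{satisfies}\qquad (k+1)^6W^7\le2^k.\tag{5}$$
We also fix a convex set $Q\subseteq\mathbb R^p$ with $p\le r$ and $\mathrm{cr}(Q)\le r$, a set $U\subseteq\{0,1\}^k$ with $|U|\ge2^k/r$, and arbitrary points $w(u)\in Q$ for $u\in U$.

### 3.1 Smoothness of the Cardinality Classes

We first choose well-scaled coordinates. The following basis is known as a barycentric spanner [3].

**Lemma 3.1** A finite set of non-zero vectors contains a basis of its span in which every vector of the set has coordinates in $[-1,1]$.

**Proof:** Work inside the span, choose a basis from the set with largest absolute determinant, and apply Cramer's rule. □

Apply Lemma 3.1 to the vectors $(1,w(u))$. We obtain $u^1,\dots,u^D\in U$, with $D\le r+1\le2r$, and vectors $\varphi(u)\in[-1,1]^D$ such that
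$$(1,w(u))=\sum_{i=1}^D\varphi_i(u)\,(1,w(u^i))\qquad\forall u\in U.$$
For $\xi\in\mathbb R^D$, let $\mu(\xi)=\sum_i\xi_i$. When $\mu(\xi)>0$, let $\mathrm{pt}(\xi)=\sum_i\xi_iw(u^i)/\mu(\xi)$. Thus $\mu(\varphi(u))=1$ and $\mathrm{pt}(\varphi(u))=w(u)$. Define
$$K=\{0\}\cup\{\xi:\ \mu(\xi)>0,\ \mathrm{pt}(\xi)\in Q\}.$$
Since $Q$ is convex, $K$ is a convex cone. It contains every $\varphi(u)$, and in particular the unit vectors $\varphi(u^i)$. Hence
$$\xi\in K\ \text{ and }\ \xi'\ge\xi\quad\Longrightarrow\quad\xi'\in K.\tag{6}$$

Below, $\|\cdot\|$ is the $\ell_1$-norm, $\mathbf 1$ is the all-ones vector, and $\Delta h(t)=h(t+1)-h(t)$. For $a\in\{1,\dots,W\}^k$ and $t\in\mathbb Z$, the class of weighted cardinality $t$ has the vector
$$\psi(t)=2^{-k}\sum_{u\in U:\ a\cdot u=t}\varphi(u)\ \in K.$$
We write $\rho(t)=\mu(\psi(t))\ge0$. Note that $\sum_t\rho(t)=|U|/2^k\ge1/r$.

**Lemma 3.2** Let $h:\{0,1\}^k\to[-1,1]$, and let $a$ be uniform on $\{1,\dots,W\}^k$. Put $h_a(t)=2^{-k}\sum_{u:\,a\cdot u=t}h(u)$. Then, for $d=1,2,3$,
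$$\mathbb E_a\sum_{t\in\mathbb Z}|\Delta^dh_a(t)|\le 2^{d+1}\sqrt k\;W^{-d}.$$

**Proof:** Expanding the square and using Vandermonde's identity gives
$$\sum_t\big(\Delta^dh_a(t)\big)^2=4^{-k}\sum_{u,v}h(u)h(v)\,G\big(a\cdot(u-v)\big),\qquad G(j)=(-1)^j\binom{2d}{d+j}.$$
Let $P_{uv}$ be the probability mass function of $a\cdot(u-v)$. Then
$$\mathbb E_a\,G\big(a\cdot(u-v)\big)=(-1)^d\,\Delta^{2d}P_{uv}(-d).$$
This always has absolute value at most $4^d$.

Suppose that $u$ and $v$ differ in at least 7 coordinates. Then $P_{uv}$ is a convolution of at least 7 uniform distributions, each on $W$ consecutive integers. Apply one difference to each of $2d\le6$ of them. Each of these factors then has $\ell_1$-norm $2/W$. One further factor has maximum $1/W$, and the rest have $\ell_1$-norm 1. Therefore $|\Delta^{2d}P_{uv}|\le4^dW^{-2d-1}$.

The other pairs $(u,v)$ form a fraction at most $(k+1)^62^{-k}$ of all pairs. By (5), this is at most $W^{-7}\le W^{-2d-1}$. So the sum of squares has expectation at most $2\cdot4^dW^{-2d-1}$.

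Only $t\in\{-3,\dots,kW\}$ contribute, and there are at most $2kW$ such values. The Cauchy–Schwarz inequality completes the proof. □

Let
$$\varepsilon=\frac1{2000\,k^2r^3\sqrt\Gamma}.$$

**Lemma 3.3** There are a vector $a\in\{1,\dots,W\}^k$, a set $I$ of $r+2$ consecutive integers, a number $\rho_0>0$ and a polynomial map $\gamma:\mathbb R\to\mathbb R^D$ of degree at most two with the following property. Put $\eta=2r^2\varepsilon\rho_0/W^2$. Then, for all $t\in I$,
$$|\rho(t)-\rho_0|\le\varepsilon\rho_0,\qquad \|\Delta^2\psi(t)\|\le\varepsilon\rho_0/W,\qquad\|\psi(t)-\gamma(t)\|\le\eta.\tag{7}$$

**Proof:** Let $e(t)=\sum_{d=1}^3W^d\|\Delta^d\psi(t)\|$. Apply Lemma 3.2 to each coordinate of $\varphi$, extended by zero outside $U$. We find an $a$ for which
$$\sum_te(t)\le28\sqrt k\,D\le 28\sqrt k\,Dr\sum_t\rho(t).$$

Partition $\mathbb Z$ into blocks of $r+2\le 2r$ consecutive integers. Some block $I$ has $\sum_{t\in I}\rho(t)>0$ and satisfies the same inequality between the first and last sums, with both restricted to $I$. Let $\rho_0$ be the average of $\rho$ on $I$. Then $\sum_{t\in I}e(t)\le112\sqrt k\,r^3\rho_0\le\varepsilon W\rho_0$, and so
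$$\sum_{t\in I}\|\Delta^d\psi(t)\|\le\varepsilon\rho_0/W^{d-1},\qquad d=1,2,3.$$

The cases $d=1$ and $d=2$ give the first two bounds in (7). For the third, let $t_0=\min I$, and let $\gamma$ interpolate $\psi$ at $t_0,t_0+1,t_0+2$. Newton's formula gives, for $t\in I$,
$$\psi(t)-\gamma(t)=\sum_{j=t_0}^{t-3}\binom{t-j-1}{2}\Delta^3\psi(j).$$
Each binomial coefficient is at most $2r^2$, so the case $d=3$ applies. □

### 3.2 Construction of the Point

Keep $a$, $I$, $\rho_0$, $\gamma$ and $\eta$ from Lemma 3.3. For $b,b+1,b+2\in I$, define
$$\xi_b=\tfrac38\psi(b)+\tfrac68\psi(b+1)-\tfrac18\psi(b+2)=\tfrac12\big(\psi(b)+\psi(b+1)\big)-\tfrac18\Delta^2\psi(b).\tag{8}$$

**Proposition 3.1** There is an integer $b$ with $b,b+1,b+2\in I$ and $\xi_b+3\eta\mathbf 1\in K$.

**Proof:** Let $\zeta(t)=\gamma(t)+\eta\mathbf 1$ for real $t\in[t_0,t_0+r+1]$.

We first check that $\mu(\zeta(t))>0$. Since $\eta\le\varepsilon\rho_0$, (7) gives $|\mu(\gamma(t))-\rho_0|\le2\varepsilon\rho_0$ for $t\in I$. At any real $t$ in the interval, a quadratic is a combination of its values at three consecutive points of $I$, with coefficients in $[-1,1]$. Hence $\mu(\zeta(t))\ge(1-6\varepsilon)\rho_0>0$. It follows that $t\mapsto\mathrm{pt}(\zeta(t))$ is a conic arc.

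For $t\in I$, (7) gives $\zeta(t)\ge\psi(t)$, so $\zeta(t)\in K$ by (6). The arc therefore lies in $Q$ at the $r+1$ integers $t_0,\dots,t_0+r$. The parameters at which it lies in $Q$ form at most $r$ intervals. So two consecutive ones among these integers, $b$ and $b+1$, belong to the same interval. Thus $\zeta(b+\frac12)\in K$, and $b+2\in I$.

Since $\gamma$ has degree at most two,
$$\gamma(b+\tfrac12)=\tfrac38\gamma(b)+\tfrac68\gamma(b+1)-\tfrac18\gamma(b+2).$$
By (7), $\|\xi_b-\gamma(b+\frac12)\|\le\frac54\eta$. Hence $\xi_b+3\eta\mathbf 1\ge\zeta(b+\frac12)$, and (6) applies. □

A second small correction takes care of all narrow inequalities together.

**Theorem 3.1** Under the assumptions of Section 3.0, there are $a\in\{1,\dots,W\}^k$, a value $b=a\cdot u^0$ with $u^0\in U$, and real numbers $\nu(u)$, $u\in U$, summing to 1, such that the point $w^*=\sum_u\nu(u)w(u)$ satisfies:

a) $w^*\in Q$;

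b) $s(w^*)\ge0$ for every affine function $s$ whose values at the points $w(u)$ lie in $\{0\}\cup[1,\Gamma]$;

c) $\sum_u\nu(u)\,g_{a,b}(u)\le-1/5$.

**Proof:** Take $b$ from Proposition 3.1. By (7), $\rho(b)>0$, so $b=a\cdot u^0$ for some $u^0\in U$. Let
$$U'=\{u\in U:\ a\cdot u\in\{b,b+1,b+2\}\}.$$
Apply Lemma 3.1 to $\{\varphi(u):u\in U'\}$, and let $v^1,\dots,v^{D'}\in U'$ give the resulting basis, with $D'\le D$. Put $\theta=\Gamma\varepsilon\rho_0/W$ and
$$\xi^*=\xi_b+3\eta\sum_{i=1}^D\varphi(u^i)+\theta\sum_{j=1}^{D'}\varphi(v^j).\tag{9}$$

Together, (8) and (9) express $\xi^*$ as $\sum_u\nu_0(u)\varphi(u)$. The weight $\nu_0$ is the sum of three parts:

- $2^{-k}$ times $\frac38$, $\frac68$ or $-\frac18$ on the classes $b$, $b+1$ and $b+2$, respectively;
- $3\eta$ on each $u^i$;
- $\theta$ on each $v^j$.

The choices of $\varepsilon$, $\eta$ and $W$ give
$$3\eta D\cdot2k^2W^2\le24k^2r^3\varepsilon\rho_0\le0.012\,\rho_0,\qquad 2\theta D\le0.001\,\rho_0.\tag{10}$$
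From (7) and (10), $0<\mu(\xi^*)\le1.02\,\rho_0$. Set $\nu=\nu_0/\mu(\xi^*)$. These numbers sum to 1, and $w^*=\mathrm{pt}(\xi^*)$.

a) The vector $\xi^*$ is the sum of $\xi_b+3\eta\mathbf 1\in K$ and a non-negative combination of vectors $\varphi(v^j)\in K$. Hence $\xi^*\in K$.

b) Define the linear function $\hat s(\xi)=\sum_i\xi_i\,s(w(u^i))$. It satisfies
$$\hat s(\varphi(u))=s(w(u)),\qquad |\hat s(\xi)|\le\Gamma\|\xi\|,\qquad s(w^*)=\hat s(\xi^*)/\mu(\xi^*).$$
The last two terms of (9) contribute non-negative amounts to $\hat s(\xi^*)$.

If $s(w(u))=0$ for all $u\in U'$, then $\hat s(\xi_b)=0$ and we are done.

Otherwise $s(w(u))>0$ for some $u\in U'$. As $\varphi(u)$ is a linear combination of the $\varphi(v^j)$, some $s(w(v^j))$ is non-zero, and so at least 1. The last term of (9) then contributes at least $\theta$. By the second expression in (8) and by (7),
$$\hat s(\xi_b)\ge-\tfrac18\Gamma\|\Delta^2\psi(b)\|\ge-\theta.$$
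Hence $\hat s(\xi^*)\ge0$.

c) The function $g_{a,b}$ is 0 on the classes $b$ and $b+1$, and 2 on the class $b+2$. Since $|a\cdot u-b|\le kW$, it is at most $2k^2W^2$ everywhere. By (7) and (10),
$$\sum_u\nu_0(u)g_{a,b}(u)\le-\tfrac14\rho(b+2)+3\eta D\cdot2k^2W^2+2\theta D\le-0.23\,\rho_0.$$
Dividing by $\mu(\xi^*)\le1.02\,\rho_0$ gives c). □

### 3.3 The Lower Bound and its Consequences

**Theorem 3.2** Let $m\ge4000$ and $n=\binom m2+1$. Consider a convex formulation of SSUFLP of size at most $r$, and let $\Gamma\ge1$ satisfy $r^{12}\Gamma\le2^{m/4}$. Then there are a metric instance with integer costs and a point $w^*\in Q$, satisfying every $\Gamma$-narrow inequality, such that
$$F(\pi(w^*))\ \le\ \mathrm{OPT}-\frac15\ \le\ \Big(1-\frac{1}{2^{43}\,m^8\,r^{12}\,\Gamma}\Big)\mathrm{OPT}.$$
Moreover, given at most $\log_2r$ variables that are 0-1 at all representatives, $w^*$ can be chosen to be 0-1 in these variables.

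**Proof:** Let $k=m-1$. We have $W\le2^{19}k^3r^6\sqrt\Gamma\le2^{19}m^32^{m/8}$. Hence
$$(k+1)^6W^7\le2^{133}m^{27}2^{7m/8}\le2^{m-1}$$
for $m\ge4000$, and (5) holds.

Let $w(u)$ be the representative of $\sigma(u)$. The given binary variables show at most $r$ patterns. Let $U$ be the set of $u$ with the most frequent pattern, so that $|U|\ge2^k/r$.

Apply Theorem 3.1. The point $w^*$ lies in $Q$ and satisfies every $\Gamma$-narrow inequality. It is an affine combination of points with a common pattern, so it has that pattern too. For the instance of Lemma 2.2,
$$F(\pi(w^*))=\sum_u\nu(u)F(\sigma(u))=\mathrm{OPT}+\sum_u\nu(u)g_{a,b}(u)\le\mathrm{OPT}-\tfrac15.$$
The second inequality of the theorem follows from $\mathrm{OPT}\le5k^2W^2\le5\cdot2^{38}m^8r^{12}\Gamma$. □

In the next two corollaries, $m\ge4000$ and $n=\binom m2+1$.

**Corollary 3.1** Suppose a convex formulation with at most $2^{m/96}$ variables becomes exact when all its $2^{m/8}$-narrow inequalities are added. Then $\mathrm{cr}(Q)>2^{m/96}$. In particular:

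a) If $Q$ is defined by polynomial inequalities, their degrees sum to $2^{\Omega(m)}$.

b) If $Q$ is an intersection of affine preimages of hyperbolicity cones, exponential cones and power cones, then the number of cones or the largest hyperbolic degree is $2^{\Omega(m)}$.

c) If $Q$ is given by a circuit as in Lemma 2.1 d), then $T(T+2+\log_2S)>m/96$. A circuit of polynomial size thus has depth $\Omega(\sqrt m)$.

**Proof:** Otherwise Theorem 3.2 applies with $r=\lfloor2^{m/96}\rfloor$ and $\Gamma=2^{m/8}$. The three special cases follow from Lemma 2.1. □

The *slack ratio* of a facet is the ratio of its largest to its smallest positive slack at a vertex.

**Corollary 3.2** Let $P\subseteq\mathbb R^p$ be a polytope with $p\le2^{m/96}$. Suppose an affine image of $P$ lies in $H(x,y)$ and contains all proper solutions. Then more than $(2^{m/96}-1)/2$ facets of $P$ have slack ratio above $2^{m/8}$.

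If $P$ has 0-1 vertices, every integral inequality defining one of these facets has a coefficient of absolute value above $2^{m/8}/p$.

**Proof:** Each proper solution is a vertex of the image of $P$, so it has a representative that is a vertex of $P$. Let $Q$ be defined by one inequality for each of the $B$ facets with slack ratio above $2^{m/8}$. The other facets and the equations of $P$ are $2^{m/8}$-narrow, and adding them makes $Q$ exact. By Corollary 3.1 and Lemma 2.1 a), $2B+1>2^{m/96}$.

On 0-1 vertices, a tight inequality with integer coefficients bounded by $\Delta$ has slack ratio at most $p\Delta$. □

**Remark 3.1** Corollary 3.2 applies to $H(z,y)$, which has $mn^2+mn$ coordinates. By Example 1, the canonical form of the facets and the complete description claimed in [25] both fail for large $m$. No other disaggregation into $2^{o(m)}$ binary variables can restore a complete description with polynomially bounded integer coefficients.

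The argument is not tied to facility location. Let $\mathrm{COR}(k)$ be the convex hull of the matrices $uu^{\top}$ with $u\in\{0,1\}^k$.

**Corollary 3.3** Let $k\ge3999$, and let $P$ be a polytope with a face that maps affinely onto $\mathrm{COR}(k)$. Suppose $P$ is an affine image of $Q\cap R$, where

- $Q\subseteq\mathbb R^p$ is convex, with $p\le r$ and $\mathrm{cr}(Q)\le r$ for an integer $r\ge 2$, and
- $R$ is defined by inequalities that are $\Gamma$-narrow for some fixed choice of representatives in $Q\cap R$ of the vertices of $P$.

Then $r^{12}\Gamma>2^{(k+1)/4}$.

**Proof:** Suppose not. Then (5) holds, as in the proof of Theorem 3.2. For each $u\in\{0,1\}^k$, choose a vertex of the face that maps to $uu^\top$, and let $w(u)$ be its representative. Theorem 3.1 gives a point $w^*\in Q\cap R$.

The image of $w^*$ lies in $P$ and in the affine hull of the face, so it lies in the face. Hence $\sum_u\nu(u)uu^\top\in\mathrm{COR}(k)$. But $g_{a,b}$ is an affine function of $uu^\top$ that is non-negative on $\mathrm{COR}(k)$. This contradicts part c) of Theorem 3.1. □

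Such a face exists in the cut polytope on $k+1$ nodes, in the traveling salesman polytope on $O(k^2)$ cities, and in the stable set polytope of a graph with $O(k^2)$ nodes [13]. Corollary 3.3 thus gives $r^{12}\Gamma\ge 2^{\Omega(k)}$ for each of them.

### 3.4 Sharpness

Theorem 3.2 is sharp up to constant factors in the exponents. Part a) below is disjunctive programming [4]. Part c) uses a sum of high powers, as in [5].

**Proposition 3.2** Let $\Delta\ge m+n$ be an integer and $\Gamma=(m+n)\Delta$.

a) SSUFLP has an exact linear formulation of size $O(2^mmn)$.

b) In the variables $(x,y)\ge0$, the $\Gamma$-narrow inequalities leave a relative gap of at most $(m+n)/\Delta$ on every instance.

c) In the same variables, a single convex polynomial inequality of degree $O(\Gamma mn\log\Delta)$ leaves a relative gap of at most $(m+n+1)/\Delta$ on every instance.

**Proof:** a) For each non-empty $O\subseteq M$, take non-negative variables $\lambda_O$ and $x^O_{ij}$ with $i\in O$, $j\in N$. Require $\sum_O\lambda_O=1$ and $\sum_{i\in O}x^O_{ij}=\lambda_O$. The map $y_i=\sum_{O\ni i}\lambda_O$, $x_{ij}=\sum_{O\ni i}x^O_{ij}$ sends this polytope onto $H(x,y)$.

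b) Let $\mathcal A$ be the set of $\alpha\in\{0,\dots,\Delta\}^{mn+m}$ for which
$$s_\alpha(x,y)=\alpha\cdot(x,y)-(\Delta-m-n)$$
is non-negative on all solutions. A solution has at most $m+n$ non-zero entries, so each such inequality is $\Gamma$-narrow.

Take an instance with $\mathrm{OPT}>0$. Multiply its costs by $\Delta/\mathrm{OPT}$, round down and truncate at $\Delta$. Call the resulting vector $\alpha$. A solution either uses a truncated entry or loses at most $m+n$ in the rounding, so $\alpha\in\mathcal A$. For every $(x,y)\ge0$,
$$F(x,y)\ge\frac{\mathrm{OPT}}{\Delta}\big(\Delta-m-n+s_\alpha(x,y)\big).\tag{11}$$
This proves b).

c) Let $d$ be the least even integer with $d\ge2\Gamma\ln|\mathcal A|$. Impose
$$\sum_{\alpha\in\mathcal A}(1-s_\alpha/\Gamma)^d\le|\mathcal A|.$$
The left side is convex, and all solutions satisfy the inequality. If some $s_\alpha<-1$, its term alone exceeds $(1+1/\Gamma)^d\ge|\mathcal A|$. So every feasible point has $s_\alpha\ge-1$ for all $\alpha\in\mathcal A$, and (11) applies. □

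## 4.0 Concluding Remarks

Additional variables cannot make the SSUFLP polytope simple in any of the senses considered here. An exact cost-independent convex formulation needs exponentially many variables, a convex part with exponential crossing number, or linear inequalities with exponential slack ratio. Disaggregation may still tighten bounds in computation. By Proposition 3.2, small coefficients suffice for any inversely polynomial accuracy. They do not suffice for a complete description.

Three questions remain open. First, the matching polytope is itself described by narrow inequalities, so our argument gives no bound on its hyperbolic or polynomial formulations. Second, Proposition 3.2 c) uses a polynomial with exponentially many terms. It would be interesting to know whether constant gaps are forced when the nonlinear constraints must be efficiently computable. Third, our instances have about $m^2/2$ customers, and we do not know whether $O(m)$ customers suffice for a bound of $2^{\Omega(m)}$.
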